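\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ua}{u^{\mathrm a}}
\newcommand{\uc}{u^{\mathrm c}}
\newcommand{\glin}{\gamma_{\mathrm{lin}}}

\title{On the price of linear feedback in weakly-hard real-time control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear plants whose control input can be lost subject to a weakly-hard real-time constraint. Existing designs with a guaranteed $\ell_2$-gain search among linear controllers, and we ask what this restriction costs. For actuators that apply zero after a loss, the cost is unbounded under every nontrivial constraint. If the window length is $s$, there are plants of order at most $6(s-1)$, with an arbitrarily large time constant $\tau$, for which a static nonlinear feedback achieves a gain $O(\sqrt\tau)$ and every linear controller has a gain $\Omega(\tau/\sqrt{\log\tau})$. This holds even if the linear controller knows all past losses and the entire future disturbance. For a fixed constraint and a scalar disturbance, no larger gap is possible at the same decay rate, apart from constants and the logarithm. We also determine the optimal gain over all controllers, for stabilizable systems whose output penalizes every state and input. It is the supremum of the optimal mean-square gains over all Markov loss processes that obey the constraint. The last two results cover holding actuators as well.
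\end{abstract}

\begin{IEEEkeywords}
control over communication, switched systems, nonlinear feedback
\end{IEEEkeywords}

\section{INTRODUCTION}
When control signals travel over a network or are computed on a shared processor, some of them never reach the actuator. Such losses can be described by a random process \cite{Schenato}. A deterministic alternative is a weakly-hard real-time (WHRT) constraint \cite{Bernat}, which restricts the losses in every window of a given length. Stability under WHRT constraints is studied, e.g., in \cite{Blind,Linsenmayer,Vreman}. Seidel, Lang and Allg\"ower \cite{Seidel} derived linear matrix inequalities (LMIs) for the design of state feedback with a guaranteed $\ell_2$-gain, where the feedback matrix is fixed or switches with the past losses. Their conditions are sufficient, and were extended to robust quadratic performance in \cite{Lang}. For switched systems, Lee and Dullerud \cite{Lee} give a hierarchy of LMIs that is exact among linear controllers depending on finitely many past modes.

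All of these $\ell_2$-designs are linear. For a time-invariant plant nothing is lost in this way \cite{Khargonekar}. The same holds for time-varying plants \cite{Basar}, and hence for a loss sequence known in advance. The Riccati theory of Markov jump systems also leads to linear controllers \cite{Costa}. Nonlinear feedback is known to help for peak-to-peak gains \cite{Stoorvogel}, and for robust stabilization when a varying parameter is not observed \cite{Megretski}. When the mode is observed, however, linear dynamic controllers suffice for stabilization \cite{Blanchini}. One might therefore expect linear controllers that are told the past losses to be optimal for the $\ell_2$-gain of WHRT control systems. To our knowledge, this question has not been examined.

We show that they can miss the optimum by an arbitrarily large factor. This happens with the zero strategy under every nontrivial WHRT constraint, at a plant order that depends only on the window length. If the constraint just forbids two consecutive losses, order six is enough. No refinement of the graph, the Lyapunov function or the LMIs can therefore bring a linear design within a constant factor of the optimum for all plants. We complement this by an upper bound on the factor in terms of the decay rate, which our plants match up to a constant and the square root of a logarithm. Under a rank condition and stabilizability, we then identify the true optimum. A WHRT constraint is exactly as hard as the least favorable Markov loss processes that satisfy it.

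Section~\ref{s:setup} introduces the setup. Section~\ref{s:upper} bounds the price of linear feedback, and Section~\ref{s:gap} constructs the plants for which it is large. Section~\ref{s:dual} characterizes the optimal gain. Section~\ref{s:example} revisits the example of \cite{Seidel}, and Section~\ref{s:concl} concludes.

\subsection{Notation}
The Euclidean norm is $|\cdot|$. For a signal $y$ and $\rho\in(0,1]$, let $\|y\|_\rho^2=\sum_{k\ge0}\rho^{-2k}|y_k|^2$ and $\|y\|=\|y\|_{\rho=1}$. Stacked vectors are written as tuples.

\section{SETUP}\label{s:setup}
As in \cite{Seidel}, the plant is
\begin{equation}\label{plant}
x_{k+1}=Ax_k+B\ua_k+B^ww_k,\qquad z_k=Cx_k+D\ua_k+D^ww_k,\qquad k\ge0,
\end{equation}
with $x_k\in\mathbb R^n$, $\ua_k\in\mathbb R^m$ and $w_k\in\mathbb R^q$. The controller sends $\uc_k$, which arrives if $\mu_k=1$ and is lost if $\mu_k=0$. The actuator applies $\ua_k=\mu_k\uc_k$ under the \emph{zero strategy}, and $\ua_k=\mu_k\uc_k+(1-\mu_k)\ua_{k-1}$ under the \emph{hold strategy}. The overall state is $\xi_k=x_k$ in the first case and $\xi_k=(x_k,\ua_{k-1})$ in the second. For each value of $\mu_k$, the pair $(\xi_{k+1},z_k)$ is linear in $(\xi_k,\uc_k,w_k)$.

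\subsection{WHRT constraints}
The following definition covers the four types of constraints in \cite{Bernat}, such as ``at least $r$ successes in any $s$ attempts''.

\begin{definition}[WHRT constraint]
A WHRT constraint with window length $s$ is a set $\lambda\subseteq\{0,1\}^s$ that is closed under replacing a $0$ by a $1$. A sequence $(\mu_k)_{k\in\mathbb Z}$ is \emph{admissible} if any $s$ consecutive entries form a word in $\lambda$. The constraint is \emph{nontrivial} if some admissible sequence contains a loss and the all-zero word is not in $\lambda$.
\end{definition}

Throughout, $\lambda$ is nontrivial. Let $b$ be the length of the longest run of losses in an admissible sequence, so that $1\le b\le s-1$. The closure property has two consequences. An admissible past can always be continued by successes. Moreover, a sequence is admissible if its runs of losses have length at most $b$ and no window meets two of them.

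\subsection{Controllers and $\ell_2$-performance}
\begin{definition}[Controller]
A controller is a sequence of maps
\[
\uc_k=\kappa_k(\xi_0,\dots,\xi_k;\ \mu_{1-s},\dots,\mu_{k-1}).
\]
It is \emph{linear} if every $\kappa_k$ is linear in $(\xi_0,\dots,\xi_k)$ for each loss history.
\end{definition}

Linear controllers may thus be time-varying, have unlimited memory and depend on the past losses in any way. They include the switched and non-switched controllers of \cite{Seidel,Lang}.

\begin{definition}[Gain]
A controller has gain $\gamma$ at rate $\rho\in(0,1]$ if there is $c>0$ such that, for all admissible $\mu$ and all $w$ with $\|w\|_\rho<\infty$,
\begin{align}
\|\xi\|_\rho+\|\ua\|_\rho&\le c\,(|\xi_0|+\|w\|_\rho)&&\text{for all }\xi_0,\label{stab}\\
\|z\|_\rho&\le\gamma\|w\|_\rho&&\text{for }\xi_0=0.\label{gain}
\end{align}
If no rate is mentioned, then $\rho=1$.
\end{definition}

We write $\gamma^*_\rho$ for the infimum of the gains at rate $\rho$ over all controllers, and $\gamma^*=\gamma_1^*$. The infimum over linear controllers at rate $1$ is $\glin$. Clearly $\gamma^*\le\glin$.

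\section{AN UPPER BOUND FOR LINEAR CONTROLLERS}\label{s:upper}
A nonlinear controller can be turned into a linear one by superposing its impulse responses. The same principle underlies the stabilization result in \cite{Blanchini}. We quantify its effect on the gain.

\begin{theorem}[Upper bound]\label{t:upper}
For both strategies and every $\rho\in(0,1)$,
\begin{equation}\label{upper}
\glin\le\sqrt{\frac{q}{1-\rho^2}}\;\gamma^*_\rho .
\end{equation}
Moreover, $\glin$ is finite whenever $\gamma^*$ is.
\end{theorem}

\begin{proof}
Take a controller with gain $\gamma$ at rate $\rho$. It sends zero as long as all states have been zero, by \eqref{stab} and because a success is always possible. Let $f_1,\dots,f_q$ be an orthonormal basis of $\mathbb R^q$ that contains a basis of $\ker B^w$. Let $u^{t,j}$ and $z^{t,j}$ be the signals $\uc$ and $z$ produced by $\xi_0=0$ and the single impulse $w_t=f_j$. Then
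\[
z_k^{t,j}=0\ \ (k<t),\qquad \sum_{k\ge t}\rho^{-2(k-t)}|z_k^{t,j}|^2\le\gamma^2 .
\]
The input $u_k^{t,j}$ depends only on the losses before time $k$. It vanishes if $k\le t$ or $f_j\in\ker B^w$. Let $u^i$ be the input produced by $w=0$ and the $i$th unit vector as initial state. With $w_{t,j}=f_j^\top w_t$, define
\[
\uc_k=\sum_i(\xi_0)_i\,u^i_k+\sum_{t<k}\sum_{j=1}^q w_{t,j}\,u_k^{t,j}.
\]
This is a linear controller, since $B^ww_t=x_{t+1}-Ax_t-B\ua_t$ determines the coefficients $w_{t,j}$ that are needed. For $\xi_0=0$ its output is $z_k=\sum_{t\le k}\sum_jw_{t,j}z_k^{t,j}$. By the Cauchy--Schwarz inequality,
\[
|z_k|^2\le\frac{q}{1-\rho^2}\sum_{t\le k}\sum_jw_{t,j}^2\,\rho^{-2(k-t)}|z_k^{t,j}|^2 .
\]
Summation over $k$ gives \eqref{gain} with the asserted constant. The same estimate for $\xi$ and $\ua$, together with the responses to $\xi_0$, gives \eqref{stab}.

Now assume only that a controller satisfies \eqref{stab} with $\rho=1$. For $w=0$ it halves $|\xi|$ within $\lceil4c^2\rceil$ steps. Restarting it whenever this happens makes $\xi$ and $\ua$ decay exponentially, uniformly in $\mu$. Use this restarted controller to generate the responses above, starting it at time $t+1$ for an impulse at time $t$. The same superposition then has a finite gain.
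\end{proof}

Thus linear controllers lose nothing as far as feasibility is concerned. The factor in \eqref{upper}, however, grows as the decay becomes slow.

\section{AN UNBOUNDED GAP}\label{s:gap}
We now show that this growth is real. This section uses the zero strategy.

\subsection{Main idea and plant}
The core of the plant is the unstable second-order system $y^+=\Phi(y,u)$, where $y=(a,h)$ and
\begin{equation}\label{Phi}
\Phi(y,u)=\big(4a-3u,\ -2h-6(a-u)\big).
\end{equation}
A loss resets $y$ to the previous value of $(u,w)$. Any input that the controller applies can therefore become the next value of $a$, so it is the peak of $u$ that matters. A nonlinear controller can compensate a small $h$ by one dip in $u$, placed later when $h$ is smaller. This keeps $a^2$ below a fixed multiple of the disturbance energy. Under a linear controller, the sensitivity of $a$ to the disturbance can be made to increase at every reset.

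Let $\tau\ge64$ be a power of two and put
\[
N=s-1,\qquad \eta=1-1/\tau,\qquad L=2\log_2\tau,\qquad M=8^L=\tau^6 .
\]
The disturbance is scalar. The actuator input is $\ua=(u,v,v^1,\dots,v^b)$ with $u\in\mathbb R$ and $v,v^j\in\mathbb R^2$. With $y,r,p^j\in\mathbb R^2$, the plant is
\begin{equation}\label{gadget}
\begin{aligned}
y_{k+N}&=\eta\,(r_k+v_k),\\
r_{k+N}&=\eta\,(u_k,w_k),\\
p^1_{k+1}&=e_k:=r_k+v_k-\Phi(y_k,u_k),\\
p^{j+1}_{k+1}&=p^j_k+v^j_k,\qquad 1\le j<b,\\
z_k&=\big(y_k,\ M(p_k^b+v_k^b),\ \delta x_k,\ \delta\ua_k\big).
\end{aligned}
\end{equation}
Realizing the delays by shift registers gives a plant \eqref{plant} whose state $x$ has dimension $4N+2b\le6(s-1)$. The small weight $\delta>0$ only serves to give $[C\ D]$ full column rank.

The registers $p^j$ enforce \eqref{Phi} at successful attempts. A mismatch $e_k$ reaches the output with weight $M$ if the next $b$ attempts are lost. This cannot happen when attempt $k$ is itself lost.

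\subsection{Two properties of the core system}
Define $\alpha_j=\frac34\,4^{-j}$ and $\beta_j=\frac32(-2)^{-j}-\alpha_j$ for $j\ge0$. The signs of the $\beta_j$ alternate, and
\[
\sum_j\alpha_j=1,\quad\sum_j\beta_j=0,\quad\sum_j|\beta_j|=\tfrac{12}5,\quad|\beta_j|\ge\tfrac34\,2^{-j}.
\]
Call a bounded sequence $(u_j)_{j\ge0}$ a \emph{plan} for $y$ if $y=\sum_j(\alpha_j,\beta_j)u_j$. Substitution in \eqref{Phi} shows that $(u_{j+1})_{j\ge0}$ is then a plan for $\Phi(y,u_0)$. Let $|y|_*$ be the least value of $\sup_j|u_j|$ over all plans for $y$, which is attained by compactness. The unit ball of this norm is the closure of the null controllable region of \eqref{Phi} under $|u|\le1$, cf.\ \cite{HuLin}. If $\psi(y)$ denotes the first entry of an optimal plan, then
\begin{equation}\label{psi}
|\psi(y)|\le|y|_*,\qquad|\Phi(y,\psi(y))|_*\le|y|_*,\qquad|y|^2\le6.76\,|y|_*^2 .
\end{equation}

\begin{lemma}[One dip]\label{l:dip}
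For all $a,h\in\mathbb R$, we have $|(a,h)|_*^2\le a^2+7h^2$.
\end{lemma}

\begin{proof}
The constant plan settles $h=0$. Let $h\ne0$ and, by symmetry, $a\ge0$. For each $j$, a plan is given by
\[
u_i=a-\alpha_jh/\beta_j\quad(i\ne j),\qquad u_j=a-\alpha_jh/\beta_j+h/\beta_j .
\]
If $|h|>3a/4$, take $j=0$. The entries are $a-h$ and $a+h/3$, and $(a+|h|)^2\le a^2+\frac{11}3h^2$.

Otherwise, let $j$ be the largest index with $\beta_jh<0$ and $2^j|h|\le3a/2$. One of the indices $0,1$ qualifies, and maximality gives $2^{-j}<8|h|/(3a)$. For $i\ne j$ we have $u_i=a+\Delta$ with $0<\Delta\le2^{-j}|h|$. The entry $u_j$ is lower by $|h/\beta_j|\le2a$. The peak is therefore $a+\Delta$, and $(a+\Delta)^2\le a^2+\frac{16}3h^2+h^2$.
\end{proof}

Under a linear controller, every scalar signal is a linear function of the disturbance, which we will identify with its coefficient vector. The second lemma is therefore stated for vectors.

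\begin{lemma}[Forced growth]\label{l:growth}
Let $a_j,h_j,u_j$ be vectors in a Euclidean space with $(a_{j+1},h_{j+1})=\Phi((a_j,h_j),u_j)$ for $0\le j<L$. If $|h_0|\ge1$ and $|a_L|,|h_L|\le4\tau$, then some $j<L$ satisfies
\[
|u_j|^2\ge|a_0|^2+\frac{j+2}{10L}.
\]
\end{lemma}

\begin{proof}
Put $d_j=a_j-u_j$ and $S=\sum_{j<L}4^{-j}|d_j|^2$. Since $a_{j+1}=a_j+3d_j$,
\[
\tfrac34|u_j|^2+\tfrac14|a_{j+1}|^2=|a_j|^2+3|d_j|^2 .
\]
Multiply by $4^{-j}$, sum over $j<L$, and use $2^L=\tau^2$ to obtain
\[
\sum_{j<L}\alpha_j|u_j|^2\ge|a_0|^2+3S-16/\tau^2 .
\]
Iterating $h_j=-\frac12h_{j+1}-3d_j$ gives
\[
1\le|h_0|\le4/\tau+3\sum_{j<L}2^{-j}|d_j|\le4/\tau+3\sqrt{LS}.
\]
Hence, for $\tau\ge64$,
\[
\sum_{j<L}\alpha_j|u_j|^2\ge|a_0|^2+\frac{(1-4/\tau)^2}{3L}-\frac{16}{\tau^2}\ge|a_0|^2+\frac7{30L}.
\]
The claim follows because $\sum_{j<L}\alpha_j\le1$ and $\sum_{j<L}\alpha_j(j+2)\le7/3$.
\end{proof}

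\subsection{The gap}
\begin{theorem}[Unbounded gap]\label{t:gap}
Let $\lambda$ be any nontrivial WHRT constraint with window length $s$, and let $\tau\ge64$ be a power of two. Consider the plant \eqref{gadget}, of order at most $6(s-1)$, with the zero strategy and a sufficiently small $\delta>0$.
\begin{enumerate}
\item[(a)] A static controller $\uc_k=\kappa(x_k)$ has gain $7\sqrt\tau$, both at rate $1$ and at rate $\rho_0=(1-1/\tau)^{1/(2s-2)}$.
\item[(b)] If a linear controller satisfies \eqref{gain} with $\rho=1$, then
\[
\gamma\ge\frac{\tau}{55\sqrt{\log_2\tau}}.
\]
This remains true if $\uc_k$ may be any linear function of the entire sequence $w$, chosen on the basis of the losses before time $k$.
\end{enumerate}
In particular, $\glin/\gamma^*\to\infty$ as $\tau\to\infty$.
\end{theorem}

\begin{proof}
(a) The controller sends
\[
u=\psi(y_k),\qquad v=\Phi(y_k,\psi(y_k))-r_k,\qquad v^j=-p^j_k .
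\]
Let $W_k=\max\{|y_k|_*^2,|r_k|_*^2\}$. A success gives $y_{k+N}=\eta\,\Phi(y_k,\psi(y_k))$ and $r_{k+N}=\eta\,(\psi(y_k),w_k)$. A loss gives $y_{k+N}=\eta r_k$ and $r_{k+N}=\eta\,(0,w_k)$. In both cases, \eqref{psi} and Lemma~\ref{l:dip} yield
\begin{equation}\label{diss}
W_{k+N}\le\eta^2(W_k+7w_k^2).
\end{equation}
For $\rho\in\{\rho_0,1\}$ we have $\eta^2\rho^{-2N}\le\eta<1$. Each $p^j_k$ is zero, an initial value, or $e_{k-j}$. Both $|e_k|$ and $|(u_k,v_k)|$ are at most a constant times $\sqrt{W_k}$. Thus \eqref{diss} implies \eqref{stab}.

Let $x_0=0$. The mismatch $e_k$ can be nonzero only if attempt $k$ is lost. One of the next $b$ attempts then succeeds and cancels it, so the second block of $z$ vanishes. Summing \eqref{diss} with weights $\rho^{-2k}$ gives
\[
\|y\|_\rho^2\le6.76\cdot\frac{7\eta}{1-\eta}\|w\|_\rho^2\le48\tau\|w\|_\rho^2 .
\]
By \eqref{stab}, the last two blocks of $z$ add at most $\tau\|w\|_\rho^2$ if $\delta$ is small.

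(b) We may assume $\gamma\le\tau$. Let $x_0=0$ and call time $tN$ \emph{step} $t$. We restrict $w$ to the steps $0,\dots,\tau$. Call a loss sequence \emph{sparse} if losses occur only at steps $t\ge1$, and never at two consecutive steps. Sparse sequences are admissible, since $2N\ge s$.

For a fixed loss sequence, identify every scalar signal value with its coefficient vector in $\mathbb R^{\tau+1}$. By \eqref{gain}, each entry of $z_k$ has norm at most $\tau$. Suppose that a sparse sequence has a success at time $k=tN$. Its last loss is at time $k-s+1$ or earlier, so it may be continued by $b$ losses followed by successes. Under this continuation, $z_{k+b}$ contains $Me_k$. Since $e_k$ does not depend on the continuation, both of its entries have norm at most $\tau/M$.

We remove the factor $\eta$ by writing $\tilde y_t=(\tilde a_t,\tilde h_t)=\eta^{-t}y_{tN}$, and likewise for $u,w,e$. Along sparse sequences,
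\begin{align}
\tilde y_{t+1}&=\Phi(\tilde y_t,\tilde u_t)+\tilde e_t&&\text{if step $t$ succeeds},\label{succ}\\
\tilde y_{t+1}&=(\tilde u_{t-1},\tilde w_{t-1})&&\text{if step $t$ is lost}.\label{loss}
\end{align}
For $t\le\tau$ we have $1\le\eta^{-t}\le3$. Therefore $|\tilde w_t|\ge1$ and $|\tilde a_t|,|\tilde h_t|\le3\tau$, and the entries of $\tilde e_t$ in \eqref{succ} have norm at most $3\tau/M$.

\emph{Building up the sensitivity.} We construct a sparse sequence and steps $t$, each directly after a lost step, with
\begin{equation}\label{inv}
|\tilde a_t|^2\ge\frac{t-2}{10L},\qquad|\tilde h_t|\ge1 .
\end{equation}
A loss at step $1$ gives \eqref{inv} for $t=2$. Suppose that \eqref{inv} holds for some $t\le\tau/2+1$, and consider the continuation by successes. Feed its inputs $\tilde u_t,\dots,\tilde u_{t+L-1}$ into the exact recursion \eqref{Phi}, started at $\tilde y_t$. The map $\Phi(\cdot,0)$ multiplies the larger of the two entry norms by at most $8$. After $L$ steps, each entry of the exact solution therefore differs from that of $\tilde y_{t+L}$ by at most $\frac{8^L}{7}\cdot\frac{3\tau}M<\tau$.

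As $t+L\le\tau$, Lemma~\ref{l:growth} applies. It provides $j<L$ with $|\tilde u_{t+j}|^2\ge(t+j)/(10L)$. Let the steps $t,\dots,t+j$ succeed and let step $t+j+1$ be lost. This does not change $\tilde u_{t+j}$, so \eqref{loss} gives \eqref{inv} at step $t+j+2$. Repeating the argument, we reach a step $t_1$ with
\[
\frac\tau2+2\le t_1\le\frac\tau2+L+2\le\frac{3\tau}4,\qquad\sigma^2:=|\tilde a_{t_1}|^2\ge\frac{\tau}{20L}\ge\frac14 .
\]

\emph{Converting it into output energy.} Fix the disturbance of unit norm for which $\tilde a_{t_1}$ takes the value $\sigma$. From now on, the signals are real numbers. Starting from $t=t_1$, let step $t$ succeed and proceed as follows.
\begin{itemize}
\item If $|\tilde u_t|\ge|\tilde a_t|$, let step $t+1$ be lost and move to $t+2$. Then $|\tilde a_{t+2}|\ge|\tilde a_t|$ by \eqref{loss}.
\item Otherwise move to $t+1$. Then $|\tilde a_{t+1}|\ge|\tilde a_t|-3\tau/M$ by \eqref{succ}.
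\end{itemize}
The sequence remains sparse. At least $\tau/8$ steps in $[t_1,\tau]$ are visited, and at each of them $|\tilde a_t|\ge\sigma-3\tau^2/M\ge0.99\sigma$. Since $z$ contains $a$ and $\eta^t\ge1/3$,
\[
\gamma^2\ge\|z\|^2\ge\frac\tau8\cdot\frac{0.99^2}9\cdot\frac\tau{40\log_2\tau}\ge\frac{\tau^2}{55^2\log_2\tau}.\qedhere
\]
\end{proof}

Here $q=1$ and $1/(1-\rho_0^2)\le(s-1)\tau$. Theorems~\ref{t:upper} and~\ref{t:gap} together give
\[
\frac1{385}\sqrt{\frac\tau{\log_2\tau}}\ \le\ \frac{\glin}{\gamma^*_{\rho_0}}\ \le\ \sqrt{(s-1)\tau}.
\]
For a fixed constraint, the dependence of \eqref{upper} on $\rho$ is thus optimal up to the square root of a logarithm. We have not optimized the constants.

The controller in (a) needs no acknowledgments, whereas those in (b) may use them. The advantage also requires a nonsmooth feedback. If a controller with gain $\gamma$ is differentiable at the origin, then scaling $w$ to zero on each finite horizon shows that its linearization satisfies \eqref{gain}. The bound (b) then applies to it.

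\section{THE OPTIMAL $\ell_2$-GAIN}\label{s:dual}
By Theorem~\ref{t:gap}, optimizing over linear controllers does not in general give $\gamma^*$. We now characterize $\gamma^*$ through random loss processes.

\subsection{Graph representation and Markov loss models}
We use the graph whose nodes are the words of length $s-1$ that occur in admissible sequences. Each occurring word of length $s$ defines an edge $(i,j,l)$ from its prefix $i$ to its suffix $j$, labeled by its last letter $l$. Every node has an outgoing edge with label $1$. The word spelled by a finite path, including its initial node, becomes an admissible sequence when padded with successes. At time $k$, the controller knows the node $i_k=(\mu_{k-s+1},\dots,\mu_{k-1})$.

\begin{definition}[Markov loss model]
A Markov loss model $\mathcal M$ is a stationary irreducible Markov chain $(\theta_k)$ with finitely many states, together with a labeling $\mu_k=\ell(\theta_k)$ under which all its paths are admissible. Controllers for $\mathcal M$ may additionally use $\theta_{1-s},\dots,\theta_{k-1}$, and $w_k$ may be any function of $\theta_{1-s},\dots,\theta_k$. We denote by $\gamma_{\mathcal M}$ the infimum of all $\gamma$ for which some controller guarantees $\mathbb E\|z\|^2\le\gamma^2\,\mathbb E\|w\|^2$ for $\xi_0=0$.
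\end{definition}

\subsection{Duality result}
The proof combines dynamic programming for linear-quadratic games \cite{Basar} with a minimax argument at each step. Replacing a worst case by a least favorable mixture is familiar from multi-model optimal control \cite{Poznyak}. We use the following theorem of \cite{Fan}: if finitely many real convex functions on $\mathbb R^m$ are nowhere all negative, then some convex combination of them is nonnegative everywhere.

\begin{theorem}[Optimal gain]\label{t:dual}
For both strategies, $\gamma_{\mathcal M}\le\gamma^*$ for every Markov loss model $\mathcal M$. If $\gamma^*<\infty$ and $[C\ D]$ has full column rank, then
\[
\gamma^*=\sup_{\mathcal M}\gamma_{\mathcal M}.
\]
In that case, every gain $\gamma>\gamma^*$ is achieved by a static switched controller $\uc_k=\kappa_{i_k}(\xi_k)$ with $\kappa_i(t\xi)=t\kappa_i(\xi)$ for all $t\in\mathbb R$.
\end{theorem}

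\begin{proof}
The first claim follows by squaring \eqref{gain} and taking expectations. For the others, fix $\gamma>\gamma_0>\sup_{\mathcal M}\gamma_{\mathcal M}$. It suffices to construct a controller of the stated form with gain $\gamma$. Let $\xi^+_l$ and $z_l$ be the successor state and the output for the data $(\xi,u,w)$ and $\mu_k=l$, where $u$ now stands for $\uc_k$. Define $V_i^0=0$ and
\begin{equation}\label{vi}
V_i^{T+1}(\xi)=\inf_u\ \max_{(i,j,l)}\ \sup_w\ \big[\,|z_l|^2-\gamma^2|w|^2+V_j^T(\xi_l^+)\big].
\end{equation}

A \emph{tree} of depth $0$ is a single vertex. A tree of depth $T+1$ at node $i$ consists of finitely many branches $\nu$ with probabilities $\pi_\nu>0$. Each branch is an edge $(i,j,l)$ together with a tree of depth $T$ at $j$. Different branches may share an edge. On a tree we play the following game. At each step the controller chooses $u$, a branch is drawn and revealed, and then $w$ is chosen. The cost is $J=\mathbb E\sum_k(|z_k|^2-\gamma^2|w_k|^2)$.

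\emph{Step 1: a uniform bound.} We claim that there are $c_1,\varepsilon>0$ such that, on every tree, some controller guarantees
\begin{equation}\label{unif}
J\le c_1|\xi_0|^2-\varepsilon\,\mathbb E\|w\|^2 .
\end{equation}
Join the leaves to the root by a deterministic path that spells $s$ successes and then the word $i$. This gives a Markov loss model, which admits a controller with mean-square gain $\gamma_0$. Restrict attention to disturbances that vanish unless $\theta_{-1}$ is the root. We obtain a controller on the tree with mean-square gain $\gamma_0$ for $\xi_0=0$. Superpose on it the undisturbed response to $\xi_0$ of a fixed controller satisfying \eqref{stab}. Then
\[
(\mathbb E\|z\|^2)^{1/2}\le\gamma_0(\mathbb E\|w\|^2)^{1/2}+c_0|\xi_0|,
\]
with $c_0$ independent of the tree. As $\gamma_0<\gamma$, this implies \eqref{unif}.

\emph{Step 2: trees have quadratic values.} We assign to each tree a matrix $0\preceq\Pi\preceq c_1I$ such that the disturbance can force $J\ge\xi_0^\top\Pi\xi_0$ against any controller. At depth $0$, take $\Pi=0$. Given the matrices $\Pi_\nu$ of the subtrees, put
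\begin{equation}\label{ric}
F_\nu(\xi,u)=\sup_w\big[\,|z_l|^2-\gamma^2|w|^2+(\xi_l^+)^\top\Pi_\nu\xi_l^+\big],\qquad\xi^\top\Pi\xi=\min_u\sum_\nu\pi_\nu F_\nu(\xi,u),
\end{equation}
where $l$ is the label of $\nu$.

To see that \eqref{ric} is well defined, let $\xi_0=0$ and use the controller of Step~1. On branch $\nu$, let the disturbance play an arbitrary $w$ and then the forcing strategy of the subtree. On all other branches let it vanish. By \eqref{unif}, the bracket in \eqref{ric} is at most $-\varepsilon|w|^2$ at the controller's $u$. Its quadratic part in $w$ is therefore negative definite, and $F_\nu$ is a quadratic form. Taking $w=0$ shows $F_\nu\ge0$, so $F_\nu$ is convex and $\Pi\succeq0$ exists. Playing the maximizing $w$ forces $J\ge\xi_0^\top\Pi\xi_0$. Comparison with \eqref{unif} gives $\Pi\preceq c_1I$.

\emph{Step 3: trees attain the worst case.} We show by induction that $V_i^T(\xi)$ is the supremum of $\xi^\top\Pi\xi$ over the trees of depth $T$ at $i$. By the induction hypothesis,
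\[
V_i^{T+1}(\xi)=\inf_u\sup_\nu F_\nu(\xi,u),
\]
where $\nu$ now ranges over all possible branches. This is at least the value of any tree. Conversely, let $t<V_i^{T+1}(\xi)$. The closed sets $\{u:F_\nu(\xi,u)\le t\}$ have empty intersection. Those with label $1$ are compact, because $F_\nu\ge|Cx+Du|^2$ for such branches. Hence finitely many of the sets have empty intersection. By \cite{Fan}, a convex combination of the corresponding $F_\nu(\xi,\cdot)$ is at least $t$ everywhere. Its positive weights define a tree with $\xi^\top\Pi\xi\ge t$.

\emph{Step 4: the controller.} The functions $V_i^T$ increase with $T$, since $V_i^1\ge0$ and \eqref{vi} is monotone. Their limit $V_i$ is a supremum of nonnegative quadratic forms, with $V_i(\xi)\le c_1|\xi|^2$. Consider the set of $u$ for which the expression minimized in \eqref{vi} is at most $V_i(\xi)$. By Step~3 it is nonempty, compact and convex, and it shrinks as $T$ grows. Let $\kappa_i(\xi)$ be the element of least norm in the intersection over all $T$. This intersection scales with $\xi$, so $\kappa_i$ is homogeneous. With $u=\kappa_i(\xi)$,
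\[
V_j(\xi_l^+)+|z_l|^2\le V_i(\xi)+\gamma^2|w|^2
\]
for all $w$ and all edges $(i,j,l)$. Summation gives $\|z\|^2\le c_1|\xi_0|^2+\gamma^2\|w\|^2$. This proves \eqref{gain}, and also \eqref{stab}, because $[C\ D]$ has full column rank.
\end{proof}

Equation \eqref{ric} is the Riccati recursion of a Markov jump system, and its minimizer is linear in $\xi$. Each tree is thus handled optimally by a linear controller. Nonlinearity enters because the least favorable tree depends on the current state. The plants of Theorem~\ref{t:gap} satisfy the assumptions of Theorem~\ref{t:dual}, so for them no single linear controller comes close to $\sup_{\mathcal M}\gamma_{\mathcal M}$.

\section{NUMERICAL EXAMPLE}\label{s:example}
The bound $\gamma_{\mathcal M}\le\gamma^*$ needs no rank condition, and it can certify that a linear design is nearly optimal. The example in \cite{Seidel} is
\[
A=\begin{bmatrix}0&1\\1&1\end{bmatrix},\qquad B=B^w=C^\top=\begin{bmatrix}1\\1\end{bmatrix},\qquad D=D^w=1,
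\]
with the zero strategy and at least two successes in any three attempts. The switched controller reported there has gain $2.488$.

Take the periodic loss model $1\,0\,1\,1\,0\,1\dots$ and run \eqref{ric} backwards from a loss. With $x=(x^{(1)},x^{(2)})$, the plant satisfies $x^+=(z-x^{(1)},z)$. Completing squares shows that the value at a lost attempt is
\[
\chi\,\big((1-\omega)x^{(1)}+x^{(2)}\big)^2+\omega\,(x^{(1)})^2,\qquad\chi=(1-\omega-\gamma^{-2})^{-1},
\]
with $\omega=0$ at the last loss. At the preceding success, the coefficient of $w^2$ is $g-\gamma^2$, where $g=1+\omega+\chi(2-\omega)^2$. If $g<\gamma^2$, the parameter at the previous loss is
\[
\omega'=\frac{d}{g+2d},\qquad d=\chi(1-\omega+\omega^2)+\omega .
\]
For $\gamma^2=6.15$ we obtain $\omega\approx0,\ 0.14625,\ 0.15794$ and $g\approx5.777,\ 6.118,\ 6.152$. The third value of $g$ exceeds $\gamma^2$, so no controller achieves this gain. Hence
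\[
2.479<\gamma^*\le\glin\le2.488 .
\]
For this plant, nonlinear feedback can improve the design of \cite{Seidel} by less than $0.4\%$.

\section{CONCLUSIONS}\label{s:concl}
Linear controllers achieve a finite $\ell_2$-gain for a WHRT control system whenever any controller does. With the zero strategy, they can nevertheless miss the optimal gain by an arbitrary factor, under every nontrivial constraint and at a fixed plant order. We determined how this factor can grow with the decay time, up to the square root of a logarithm. For stabilizable systems that penalize all states and inputs, the optimum equals the supremum of the optimal gains over Markov loss models, and static homogeneous switched controllers approach it.

Our plants have several inputs and a large output weight. It remains open whether the gap is also unbounded for single-input plants or for the hold strategy, and whether the logarithm can be removed.

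\end{document}
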